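# The Price of Single-Policy Concentrability in Offline Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline constrained reinforcement learning (RL) uses logged data to find a mixture of candidate policies that earns high reward and keeps $I$ expected costs below given thresholds. When the data cover every candidate, known sample complexity bounds are logarithmic in $I$. Hong, Li and Tewari asked whether it is enough to cover the optimal policy. We show that this relaxation costs a factor of $I$. For Bellman complete classes of size $N$ and a unique optimal mixture with concentrability $C_\star$, the minimax sample complexity is $\Theta\big(IC_\star^2\log N/((1-\gamma)^4\epsilon^2)\big)$. The lower bound holds even if the importance weight of the optimal mixture is one of two known functions. If the mixture itself is one of two known candidates and the weights of all policies are realizable, the factor $I$ moves to a term of order $I\log N/\epsilon$, which is again optimal.

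## 1 INTRODUCTION

Offline constrained RL learns a safe, high-reward policy without interacting with the environment. Guarantees under function approximation rest on a representational assumption and a data coverage assumption. In unconstrained RL, the second can be weakened for free: under Bellman completeness, pessimism replaces coverage of all policies by coverage of one optimal policy at the same rate [13].

With constraints, the optimum is generally a *mixture* of policies from the given class $\Pi$ [4, 8]. Hong, Li and Tewari [4] learn such a mixture with their Primal-Dual-Critic Algorithm (PDCA). They assume realizability of the value functions of $\Pi$ and of the marginalized importance weight (MIW) of the optimal mixture. They also use two oracles, one for no-regret policy optimization and one for offline policy evaluation (OPE). For a constant Slater margin, their bound is

$$O\left(\frac{C_{\rm all}^2\log(IN)}{(1-\gamma)^4\epsilon^2}\right),$$

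where $N$ bounds the class sizes and $C_{\rm all}$ bounds the $\ell_2$ concentrability of *every* policy in $\Pi$. They leave open whether $C_{\rm all}$ can be replaced by the concentrability $C_\star$ of the optimal mixture.

There is reason to expect so. Knowing the optimal MIW and the behavior policy determines an optimal stationary policy, so a small MIW class seems to leave only a small selection problem. We show that this selection is as hard as learning every component of the mixture separately. Our contributions are as follows.

- We prove that every algorithm needs
$$\Omega\left(\frac{\min\{C_{\rm all}^2,\ IC_\star^2\}\log N}{(1-\gamma)^4\epsilon^2}\right)$$
samples. This holds with a two-element MIW class, Bellman completeness, a constant Slater margin, a unique optimum and a known data distribution. The algorithm may output any history-dependent policy.
- We give a matching upper bound that needs neither an MIW class nor Slater's condition.
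- We study a learner that has a short list containing the optimal mixture, and a class realizing the MIWs of all policies in $\Pi$. A doubly robust method then pays the factor $I$ only at order $1/\epsilon$. We prove that this term is necessary even for a list of length two.

We do not assume a no-regret oracle with iterates in $\Pi$. Its existence is a closure property of $\Pi$, and it fails in our instances (Remark 2).

### 1.1 Related Work

**Offline Constrained RL.** Le et al. [8] optimize over mixtures under Bellman completeness and all-policy concentrability. Since PDCA, Wei et al. [12] and Ko et al. [7] have obtained guarantees under partial coverage. Their algorithms use a no-regret oracle whose iterates have realizable value functions. The minimax method of [7] assumes instead that $\Pi$ contains an optimal stationary policy. Our results give the cost of partial coverage when $\Pi$ has neither property.

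**Lower Bounds.** The closest result is the tabular bound $\Omega(\min\{|\mathcal S||\mathcal A|,|\mathcal S|+I\}C/((1-\gamma)^3\epsilon^2))$ of Chen et al. [2], where $C$ is an $\ell_\infty$ concentrability coefficient. Its first factor never exceeds the dimension of the tabular value class, so it is compatible with a general bound logarithmic in $I$. In our bound, $I$ multiplies the complexity of the classes.

Foster et al. [3] and Jia et al. [6] prove hardness without completeness. We borrow their device of planting a hidden partition in a large layer of states, but must do so while preserving completeness and MIW realizability. Liu et al. [9] prove hardness under $Q^\star$-realizability, completeness and partial coverage. We assume completeness for the evaluation operator of every policy in $\Pi$, which does suffice without constraints [13].

**Techniques.** Our critics are those of [1, 13]. Doubly robust evaluation with a second-order remainder is studied for a single policy in [11]. We use the second-moment method [5], and Theorem 4 pairs two weak perturbations as in [10].

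**Table 1.** Sample complexity under Bellman completeness with a unique optimum, for constant $\gamma$ and concentrability.

| Coverage | Additional information | Upper bound | Lower bound |
|---|---|---|---|
| All of $\Pi$ | Optimal MIW is one of two | $\log N/\epsilon^2$ | $\log N/\epsilon^2$ |
| Optimal mixture | Optimal MIW is one of two | $I\log N/\epsilon^2$ | $I\log N/\epsilon^2$ |
| Optimal mixture | Optimal mixture is one of two; all MIWs realizable | $\log I/\epsilon^2+I\log N/\epsilon$ | $I\log N/\epsilon$ |

## 2 PRELIMINARIES & NOTATIONS

**Notation.** We write $H=1/(1-\gamma)$. For functions on a finite set, $\langle f,g\rangle$ is the uniform average of $fg$. On a set $X$ whose size is a power of two, a *character* is one of the $|X|-1$ nonconstant Walsh functions. Characters are $\pm1$-valued, orthonormal and have mean zero.

### 2.1 Constrained Markov Decision Process

A constrained Markov decision process (CMDP) has finite state and action spaces, an initial state $s_0$, a discount factor $\gamma$ and an unknown kernel $P$. The reward $R$ and costs $C_1,\dots,C_I$ are known and take values in $[0,1]$.

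For $U\in\{R,C_1,\dots,C_I\}$, let $J_U(\pi)$ be the expected discounted sum of $U$ and let $Q^\pi_U$ be the action value function. Let $d^\pi$ be the normalized discounted occupancy measure, with expectation $\mathbb E_\pi$. We write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$ and $\mathcal T_U^\pi f=U+\gamma\,\mathbb E[f(s',\pi)\mid s,a]$.

### 2.2 Function Approximation

The learner has a finite class $\Pi$ of stationary policies and a finite class $\mathcal F$ of functions with values in $[0,H]$.

**Assumption 1** (Realizability and completeness). For all $\pi\in\Pi$, $f\in\mathcal F$ and $U$, we have $Q_U^\pi\in\mathcal F$ and $\mathcal T_U^\pi f\in\mathcal F$.

This is stronger than the realizability assumption of [4], which makes our lower bounds stronger.

### 2.3 Offline Constrained RL

A mixture $p\in\Delta(\Pi)$ draws one policy and follows it forever. Its *components* are the policies with $p_\pi>0$. The problem is

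$$\max_{p\in\Delta(\Pi)}J_R(p)\quad\text{subject to}\quad J_{C_i}(p)\le\tau_i,\quad i=1,\dots,I.\tag{OPT}$$

We assume it is feasible and denote a solution by $p^\star$. A policy $\hat\pi$ is an *$\epsilon$-solution* if $J_R(\hat\pi)\ge J_R(p^\star)-\epsilon$ and $J_{C_i}(\hat\pi)\le\tau_i+\epsilon$ for all $i$. Slater's condition holds with margin $\varphi$ if some $\pi\in\Pi$ has $J_{C_i}(\pi)\le\tau_i-\varphi H$ for all $i$.

**Assumption 2** (Unique optimum). (OPT) has exactly one solution.

The solution is then a vertex of the feasible polytope, so it has at most $I+1$ components.

### 2.4 Offline Dataset and Marginalized Importance Weight

The dataset $\mathcal D$ consists of $n$ independent triples with $(s,a)\sim d^\mu$ and $s'\sim P(\cdot|s,a)$, where $\mu\in\Pi$. Its empirical mean is $\mathbb E_{\mathcal D}$. The MIW of a policy or mixture is $w^\pi=d^\pi/d^\mu$, and $\|w\|_{2,\mu}^2=\mathbb E_\mu[w^2]$.

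**Assumption 3** (Concentrability). We have $\|w^{p^\star}\|_{2,\mu}\le C_\star$, and $\|w^\pi\|_{2,\mu}\le C_{\rm all}$ for all $\pi\in\Pi$.

The case $C_{\rm all}=C_\star$ is the assumption of [4]. The case $C_{\rm all}=\infty$ is single-policy concentrability.

**Assumption 4** (Realizability of the optimal MIW). The learner has a class $\mathcal W\ni w^{p^\star}$ whose members satisfy $\|w\|_{2,\mu}\le C_\star$ and $\|w\|_\infty\le HC_\star^2$.

## 3 ALGORITHM & MAIN RESULTS

### 3.1 Pessimistic Critics

Set $\Lambda=\log(2(I+1)|\mathcal F|^2|\Pi|/\delta)$ and $\beta=6H^2\Lambda/n$. Following [13], define

$$L_U^\pi(g;f)=\mathbb E_{\mathcal D}\big[(g(s,a)-U(s,a)-\gamma f(s',\pi))^2\big],$$

$$\mathcal F_U^\pi=\Big\{f\in\mathcal F:\ L_U^\pi(f;f)\le\min_{g\in\mathcal F}L_U^\pi(g;f)+\beta\Big\}.$$

**Algorithm 1** (Pessimistic mixture program).

1. For each $\pi\in\Pi$, compute $\underline R(\pi)=\min_{f\in\mathcal F_R^\pi}f(s_0,\pi)$ and $\overline C_i(\pi)=\max_{f\in\mathcal F_{C_i}^\pi}f(s_0,\pi)$.
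2. Return $p\in\Delta(\Pi)$ maximizing $\sum_\pi p_\pi\underline R(\pi)$ subject to $\sum_\pi p_\pi\overline C_i(\pi)\le\tau_i+\epsilon$ for all $i$.

This algorithm evaluates each policy separately and ignores $\mathcal W$. Our main result shows that it is nevertheless minimax optimal.

### 3.2 Main Results

A *family* is a set of instances that differ only in $P$ and share the same $d^\mu$. A learner may know the family, randomize and output any history-dependent policy. We say a family *requires $n_0$ samples* if, for every $n\le n_0$, every learner fails to return an $\epsilon$-solution with probability more than $1/8$ on some instance. Below, $c>0$ is an absolute constant.

**Theorem 1.** Let $\gamma\in[\frac12,1)$, $I\ge3$, $6\le C_\star\le C_{\rm all}\le\infty$, $N\ge(10^3I)^5$ and $0<\epsilon\le H/1280$. There is a family satisfying Assumptions 1–4 and Slater's condition with margin $1/32$, with $|\Pi|,|\mathcal F|\le N$ and $|\mathcal W|=2$, that requires

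$$c\,\frac{\min\{C_{\rm all}^2,\ IC_\star^2\}\log N}{(1-\gamma)^4\epsilon^2}$$

samples.

**Theorem 2.** Under Assumptions 1–3, Algorithm 1 returns an $\epsilon$-solution with probability at least $1-\delta$ as long as

$$n\ge\frac{24\min\{C_{\rm all}^2,\ (I+1)C_\star^2\}\,\Lambda}{(1-\gamma)^4\epsilon^2}.$$

For constant $\delta$, the two bounds agree up to an absolute constant. With $C_{\rm all}=C_\star$, Theorem 1 shows that the bound of PDCA cannot be improved under Assumptions 1–5 of [4] at a constant Slater margin. With $C_{\rm all}=\infty$, it shows that dropping all-policy concentrability turns the logarithmic dependence on $I$ into a linear one.

**A Short List of Mixtures.** We next give the learner much more information.

**Assumption 5.** The learner has a class $\mathcal W_\Pi$ of nonnegative functions containing $w^\pi$ for every $\pi\in\Pi$. It also has a list $\mathcal L\ni p^\star$ of mixtures with at most $I+1$ components each, and a bound $C_\infty\ge\|w^{p^\star}\|_\infty$.

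**Theorem 3.** Fix $\gamma$ and let $\epsilon,\delta\le1/2$. Under Assumptions 1 and 5, with $|\Pi|,|\mathcal F|,|\mathcal W_\Pi|\le N$, an $\epsilon$-solution can be found with probability at least $1-\delta$ using

$$n=O\left(\frac{C_\infty\log(I|\mathcal L|/\delta)}{\epsilon^2}+\frac{IC_\infty\log(IN/\delta)}{\epsilon}\right).$$

The first term is the usual cost of estimating means. The second is unavoidable.

**Theorem 4.** Let $\gamma\in[\frac12,1)$, $I\ge1$, $C_\infty\ge12$, $N\ge(3000I)^{12}$ and $0<\epsilon\le1/200$. There is a family satisfying Assumptions 1, 2 and 5 and Slater's condition with margin $1/32$, with $|\Pi|,|\mathcal F|,|\mathcal W_\Pi|\le N$ and $|\mathcal L|=2$, that requires $c\,IC_\infty\log N/\epsilon$ samples.

**Remark 1.** Assumption 2 is what keeps the price as low as $I$. The proof of Theorem 1 uses all but one of the constraints only to make the optimum unique. If ties are allowed, the same lower bound holds with one constraint, with the number of components of the covered optimum in place of $I$.

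## 4 ANALYSIS

This section describes the hard instances and outlines the proof of Theorem 1. Full proofs are in the appendices.

### 4.1 The Hard CMDPs

Fix an integer $m\ge1$, numbers $\kappa,\theta\in[0,\frac12]$ and $q\in(0,\frac12]$, and disjoint sets $X,Y$ whose sizes are powers of two. There are two *sides* $\mathcal B_1,\mathcal B_2$, each with $m$ *branches*. Branch $b$ has states $(b,y)$ for $y\in Y$ and $(b,x)$ for $x\in X$, all with actions $\pm1$. The other states are $s_0$, a bypass state $z$, and absorbing states $\bot_+,\bot_-$.

At $s_0$, the actions are $\mathsf{safe}$ and the pairs $(b,\sigma)$ with $\sigma=\pm1$. Duplicating actions gives a common action space. The reward is $1$ at $\bot_+$ and $0$ elsewhere.

An instance consists of a *world* $(e,\iota)\in\{1,2\}\times\{\pm1\}$ and, for each branch, hidden characters $\zeta_b$ on $Y$ and $\xi_b$ on $X$. Branches in $\mathcal B_e$ are *genuine* and have $(\kappa_b,\theta_b)=(0,\theta)$. The others are *decoys* and have $(\kappa_b,\theta_b)=(\kappa,0)$. With $\rho_+=1$ and $\rho_-=\frac12$, the transitions are as follows.

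| From | To | Probability |
|---|---|---|
| $s_0$, $\mathsf{safe}$ | $\bot_+$ (otherwise $\bot_-$) | $\gamma^2/4$ |
| $s_0$, $(b,\sigma)$ | $(b,y)$ (otherwise $\bot_-$) | $\rho_\sigma(1+\kappa_b\sigma\zeta_b(y))/\lvert Y\rvert$ |
| $(b,y)$, $a$ | $(b,x)$ | $(1+\iota\kappa_b\zeta_b(y)+\theta_ba\xi_b(x))/(2\lvert X\rvert)$ |
| $(b,y)$, $a$ | $z$ | $(1-\iota\kappa_b\zeta_b(y))/2$ |
| $(b,x)$, $a$ | $\bot_a$ | $1$ |
| $z$ | each of $\bot_\pm$ | $1/2$ |

The *null model* has $\kappa_b=\theta_b=0$ in every branch. We write $h=\gamma^3H$, so $h\ge H/8$.

At $s_0$, the behavior policy plays $\mathsf{safe}$ with probability $1-q$, each $(b,+)$ with probability $q/(6m)$, and each $(b,-)$ with probability $q/(3m)$. Elsewhere it is uniform. It enters each branch with probability $q/(3m)$, equally often with either sign $\sigma$. The perturbations therefore average out, and $d^\mu$ is the same in every instance and in the null model.

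### 4.2 The Data Reveal Almost Nothing

**Lemma 1.** Let $\nu=n(1-\gamma)q/m$, and suppose that

$$|X|,|Y|\ge(2000m)^4,\qquad \nu\theta^2\le\tfrac12\log|X|,\qquad \nu\kappa^2\le\tfrac12\log|Y|.$$

Fix a world and draw all hidden characters independently and uniformly.

(a) The marginal law of $\mathcal D$ is within total variation distance $1/20$ of its law in the null model.

(b) Let $g$ be a function computed from $\mathcal D$ and independent randomness, with $|g|\le1$. For genuine $b$ and $g$ on $X$, we have $\mathbb E|\langle\xi_b,g\rangle|\le\sqrt2|X|^{-1/4}$. For decoy $b$ and $g$ on $Y$, we have $\mathbb E|\langle\zeta_b,g\rangle|\le\sqrt2|Y|^{-1/4}$.

### 4.3 No Policy Meets the Budget in All Four Worlds

**Lemma 2.** Every policy $\pi$ determines numbers $J_0,D_1,D_2$, independent of the instance, such that

$$J_0\le\frac h2+\frac h4(D_1+D_2)\tag{1}$$

and, in world $(e,\iota)$,

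$$J_R(\pi)=J_0+\frac h4\big(\iota\kappa^2D_{3-e}+\mathrm{Err}\big),\qquad
\mathrm{Err}=2\kappa\sum_{b\notin\mathcal B_e}\langle\zeta_b,g_b\rangle+\theta\sum_{b\in\mathcal B_e}\langle\xi_b,g_b\rangle.\tag{2}$$

The functions $g_b$ depend only on $\pi$ and the world, and $|g_b|\le1$.

In Theorem 1, one cost equals the reward, so the learner must spend a budget of $h/2+h\theta/4$ almost exactly. There are two ways to earn the amount above $h/2$.

The first is to correlate the action at $(b,x)$ with $\xi_b$. The components of $p^\star$ do this. They come in pairs whose combined occupancy does not depend on $\xi_b$, which keeps $\mathcal W$ small. Finding even one $\xi_b$ is expensive, because the data are divided among $2m$ branches.

The second is to bias that action toward $+1$, as the stationary policy read off from $w^{p^\star}$ does. Its return is correct only if the probability of reaching $X$ is as expected. On the decoy side, that probability is multiplied by $1\pm\kappa^2$, and the learner knows neither the side nor the sign. Policies in $\Pi$ have mean action zero on $X$, so this uncertainty never enters their Bellman backups. This keeps $\mathcal F$ small and complete.

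## 5 CONCLUSION

Covering only the optimal mixture costs a factor linear in the number of constraints, and realizing its MIW does not reduce that cost. Evaluating given mixtures is cheaper, since the factor then multiplies only $1/\epsilon$.

Our lower bounds use independent transitions, as in [4], and up to $O(I)$ actions. They do not address trajectory data. One intermediate case also remains open. With completeness, $\mathcal W$ and $\mathcal W_\Pi$, but no list, Theorems 2 and 4 show that the dependence on $I$ is linear. They do not determine which power between $1/\epsilon$ and $1/\epsilon^2$ it multiplies.

# Supplementary Materials

## A PROPERTIES OF THE HARD CMDPS

### A.1 Proof of Lemma 1

Let $P_0$ be the null kernel. Let $P,P'$ be two kernels in the same world, with characters $(\zeta_b,\xi_b)$ and $(\zeta_b',\xi_b')$. Since $d^\mu$ is common, the likelihood ratios $\ell,\ell'$ of one sample satisfy

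$$\begin{aligned}
\mathbb E_{\rm null}[\ell\ell']-1&=\sum_{s,a}d^\mu(s,a)\sum_{s'}\frac{(P-P_0)(P'-P_0)}{P_0}(s'|s,a)\\
&=\frac{(1-\gamma)q}{3m}\sum_b\Big[(1+\gamma)\kappa_b^2\langle\zeta_b,\zeta_b'\rangle+\frac\gamma2\theta_b^2\langle\xi_b,\xi_b'\rangle\Big].
\end{aligned}\tag{3}$$

Inside the bracket, transitions out of $s_0$ contribute $\kappa_b^2\langle\zeta_b,\zeta_b'\rangle$, and transitions out of $(b,y)$ contribute the rest. Each inner product is $1$ if the two characters coincide and $0$ otherwise.

(a) Raise $\mathbb E_{\rm null}[\ell\ell']$ to the power $n$, use $1+t\le e^t$, and average over independent $P,P'$. The $\chi^2$ divergence of the marginal law from the null law satisfies

$$1+\chi^2\le\Big(1+\frac{e^{\nu\kappa^2}}{|Y|-1}\Big)^m\Big(1+\frac{e^{\nu\theta^2}}{|X|-1}\Big)^m\le\exp\Big(\frac{2m}{\sqrt{|Y|}}+\frac{2m}{\sqrt{|X|}}\Big)\le\exp(10^{-6}).$$

The total variation distance is at most $\sqrt{\chi^2}/2<1/20$.

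(b) Fix a genuine $b$ and condition on the characters of all other branches. Let $\mathbb E_\circ$ refer to the model in which only branch $b$ is replaced by its null version. Let $L_\xi$ be the likelihood ratio of $\mathcal D$ with respect to that model when $\xi_b=\xi$. The computation in (3), restricted to this branch, gives $\mathbb E_\circ L_\xi^2\le e^{\nu\theta^2}\le\sqrt{|X|}$.

Under $\mathbb E_\circ$, the function $g$ is independent of $\xi$. Bessel's inequality gives $\mathbb E_\xi\langle\xi,g\rangle^2\le1/(|X|-1)$. By Cauchy–Schwarz,

$$\mathbb E|\langle\xi_b,g\rangle|=\mathbb E_\xi\mathbb E_\circ\big[L_\xi|\langle\xi,g\rangle|\big]\le\frac{|X|^{1/4}}{\sqrt{|X|-1}}\le\sqrt2|X|^{-1/4}.$$

The proof for a decoy is the same with $\kappa,\zeta_b,Y$. ∎

### A.2 Proof of Lemma 2

Let $u=u(b,\sigma,y,a,x)\in[-1,1]$ be the mean action of $\pi$ at $(b,x)$ given the history. Define $\mathbb E_0$ by the following experiment. Draw the first action from $\pi$. If it is $(b,\sigma)$, enter branch $b$ with probability $\rho_\sigma$. Then draw $y$ uniformly, $a$ from $\pi$, and $x$ uniformly. Integrands are zero when no branch is entered.

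Let $\alpha_0$ be the probability of playing $\mathsf{safe}$, and let $\alpha_-$ be the probability of playing $\sigma=-1$. A branch is entered with probability $1-\alpha_0-\alpha_-/2$, so

$$J_R(\pi)=\frac h4\alpha_0+\frac h2\Big(1-\alpha_0-\frac{\alpha_-}2\Big)+\frac h4\mathbb E_0\big[(1+\kappa_b\sigma\zeta_b(y))(1+\iota\kappa_b\zeta_b(y)+\theta_ba\xi_b(x))\,u\big].\tag{4}$$

The factor multiplying $u$ equals $1+\theta a\xi_b(x)$ on a genuine branch. On a decoy, it equals $1+\iota\kappa^2\sigma+\kappa(\sigma+\iota)\zeta_b(y)$.

Let $J_0$ be the value of $\pi$ in the null model, and set $D_j=\mathbb E_0[\sigma u\,\mathbf 1\{b\in\mathcal B_j\}]$. For a decoy $b'$, let $g_{b'}(y)=\mathbb E_0[\frac{\sigma+\iota}2u\,\mathbf 1\{b=b'\}\mid y]$. For a genuine $b'$, let $g_{b'}(x)=\mathbb E_0[au\,\mathbf 1\{b=b'\}\mid x]$. Then (4) becomes (2).

Finally,

$$\mathbb E_0[u]=D_1+D_2+2\mathbb E_0[u\,\mathbf 1\{\sigma=-1\}]\le D_1+D_2+\alpha_-.$$

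Substituting this into (4) for the null model gives (1). ∎

### A.3 Coverage and Bellman Backups

We record three facts used in both lower bounds.

**Absorbing states.** The action $\mathsf{safe}$ gives $d^\mu(\bot_\pm)\ge\gamma^3/8$. A policy that always starts with some $(b,+)$ has occupancy at most $\gamma^3$ on $\bot_\pm$, so its MIW there is at most $8$. Its total occupancy on the other states is at most $3(1-\gamma)$. If its MIW on those states is at most $B$, then

$$\|w^\pi\|_{2,\mu}^2=\mathbb E_\pi[w^\pi]\le3(1-\gamma)B+8.\tag{5}$$

**Slater's condition.** All costs below agree with $R$ except at states $(b,y)$, and all thresholds are at least $h/2$. Let $\pi_{\rm safe}$ play $\mathsf{safe}$ at $s_0$ and uniformly elsewhere. All its costs equal $h/4$, which gives margin $\gamma^3/4\ge1/32$. Its MIW is at most $2$.

**Backups.** Every function in our value classes will satisfy

$$f(\bot_+)=H,\quad f(\bot_-)=0,\quad f(z)=\frac{\gamma H}2,\quad f((b,x),a)=\frac{\gamma H(1+a)}2,\quad f(s_0,\mathsf{safe})=\frac h4.\tag{6}$$

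Every $\mathcal T_U^\pi$ preserves (6). If $u_b(x)$ is the mean action of a stationary $\pi$ at $(b,x)$, the remaining entries are

$$(\mathcal T_U^\pi f)((b,y),a)=U((b,y),a)+\frac{\gamma^2H}2+\frac{\gamma^2H}4\Big[(1+\iota\kappa_b\zeta_b(y))\langle1,u_b\rangle+\theta_ba\langle\xi_b,u_b\rangle\Big],\tag{7}$$

$$(\mathcal T_U^\pi f)(s_0,(b,\sigma))=\gamma\rho_\sigma\big\langle1+\kappa_b\sigma\zeta_b,\ f((b,\cdot),\pi)\big\rangle.\tag{8}$$

These entries lie in $[0,H]$. The right side of (7) does not depend on $f$, so $(\mathcal T_U^\pi)^2f=Q_U^\pi$. For a nonempty class satisfying (6), completeness therefore implies realizability.

## B PROOF OF MAIN RESULTS

### B.1 Proof of Theorem 1

**Parameters.** Set

$$m=\Big\lfloor\min\Big\{\frac{I-1}2,\frac{C_{\rm all}^2}{C_\star^2}\Big\}\Big\rfloor,\qquad q=\frac{36(1-\gamma)}{C_\star^2},\qquad\kappa=\frac12,\qquad\theta=\frac{80\epsilon}h.$$

Then $q,\theta\le1/2$ and $mC_\star^2\ge\frac14\min\{C_{\rm all}^2,IC_\star^2\}$.

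Let $|X|$ be the largest power of two not exceeding $N/(4m)$. Since $N\ge(2000m)^5$, we have $|X|\ge\max\{(2000m)^4,\sqrt N\}$. Choose $|Y|\ge(2000m/\theta)^4$ with $\log|Y|\ge\theta^{-2}\log|X|$.

**Policies.** For a branch $b$, a sign $a$ and a character $\xi$, let $\pi_{b,a,\xi}$ play $(b,+)$ at $s_0$, $a$ at $(b,y)$, and $a\xi(x)$ at $(b,x)$. It is uniform in the other branches. Let $\Pi$ consist of these policies, $\pi_{\rm safe}$ and $\mu$. Then $|\Pi|\le4m|X|\le N$. By (4),

$$J_R(\pi_{b,a,\xi})=\frac h2+\frac h4\theta_b\langle\xi_b,\xi\rangle.$$

Put $\tau=h/2+h\theta/4=h/2+20\epsilon$. The $2m$ policies $\pi_{b,a,\xi_b}$ with $b$ genuine have value $\tau$. All other members of $\Pi$ have value at most $h/2$.

**Constraints.** Let $C_1=R$, with threshold $\tau$. For each $j\le m$ and sign $a$, define a further cost equal to $R$ plus the indicator of playing $a$ at a state $(b,y)$, where $b$ is the $j$th branch of either side. Its threshold is $\tau+\gamma/(2m)$. Repeat $C_1$ if needed to reach $I$ constraints.

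A mixture of value $\tau$ is supported on the $2m$ policies above. The further constraints then cap each of their probabilities at $1/(2m)$. Hence their uniform mixture is the unique solution $p^\star$.

**Weights.** Under $p^\star$, the probability of reaching a genuine $(b,x)$ and playing $a'$ is $(1+\theta a')/(4m|X|)$. Indeed, only the component with $a=a'\xi_b(x)$ does so. On the nonabsorbing part of its support, $w^{p^\star}$ therefore takes these values:

| $s_0,(b,+)$ | $(b,y),a$ | $(b,x),a'$ | $z$ |
|---|---|---|---|
| $6/q$ | $3/q$ | $3(1+\theta a')/q$ | $3/(2q)$ |

Its values on $\bot_\pm$ are the same in all instances. Thus $w^{p^\star}$ depends only on $e$, and we let $\mathcal W$ contain its two possibilities. Both are bounded by $6/q\le HC_\star^2$. By (5), their squared norms are at most $C_\star^2/2+8\le C_\star^2$.

Each $\pi_{b,a,\xi}$ has MIW at most $9m/q$ on nonabsorbing states. By (5), its squared norm is at most $\frac34mC_\star^2+8\le mC_\star^2\le C_{\rm all}^2$. Assumptions 3 and 4 follow.

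**Completeness.** Every $\pi\in\Pi$ has $\langle1,u_b\rangle=0$ in every branch, and $u_b\ne0$ in at most one. So (7) always belongs to the set $\mathcal G$ of functions

$$U((b,y),a)+\frac{\gamma^2H}2+\frac{\gamma^2H\theta}4\,t\,a\,\mathbf 1\{b=b'\},$$

indexed by $U$, a branch $b'$ and $t\in\{0,\pm1\}$. We have $|\mathcal G|\le(2m+1)(4m+1)$.

These functions do not depend on $y$, and neither does the action distribution of any $\pi\in\Pi$ at $(b,y)$. Hence $\zeta_b$ drops out of (8). The class $\Pi$ has $4m+1$ restrictions to the states $(b,y)$, so (8) ranges over a fixed set $\mathcal G'$ of size at most $(4m+1)|\mathcal G|$.

Let $\mathcal F$ consist of all functions satisfying (6) whose two remaining parts lie in $\mathcal G$ and $\mathcal G'$. It satisfies Assumption 1 in every instance, and $|\mathcal F|\le(5m)^5\le N$.

**Lower bound.** Suppose that

$$n\le\frac{m\log|X|}{2(1-\gamma)q\theta^2}.\tag{9}$$

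The right side is at least an absolute constant times $mC_\star^2H^4\log N/\epsilon^2$. The conditions of Lemma 1 hold.

Assume that some learner succeeds with probability at least $7/8$ on every instance. Fix a world, draw the characters at random, and apply Lemma 2 to the output $\hat\pi$. Lemma 1(b) gives

$$\mathbb E|\mathrm{Err}|\le\sqrt2m\big(|Y|^{-1/4}+\theta|X|^{-1/4}\big)\le\theta/700.$$

By Markov's inequality, $\frac h4|\mathrm{Err}|\le\epsilon$ with probability at least $19/20$. Since $C_1=R$, success implies $|J_R(\hat\pi)-\tau|\le\epsilon$. The event

$$E_{e,\iota}=\Big\{\Big|J_0-\tau+\frac{\iota h}{16}D_{3-e}\Big|\le2\epsilon\Big\}$$

therefore has probability at least $\frac78-\frac1{20}$.

This event depends only on $\hat\pi$. By Lemma 1(a), its probability under null data is at least $\frac78-\frac2{20}>\frac34$. Hence some output satisfies all four events.

For that output, adding and subtracting the expressions for $\iota=\pm1$ gives $|J_0-\tau|\le2\epsilon$ and $\frac h4|D_j|\le8\epsilon$ for $j=1,2$. By (1),

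$$\frac h2+18\epsilon=\tau-2\epsilon\le J_0\le\frac h2+16\epsilon,$$

a contradiction. ∎

**Remark 2.** This class admits no no-regret oracle in the sense of [4, Definition 3]. Present in every round the function equal to $a$ at $((b,x),a)$ and zero elsewhere. Under $p^\star$, the state $x$ is uniform within each branch, so every iterate in $\Pi$ scores zero. The comparator $p^\star$ scores $(1-\gamma)\gamma^2\theta/2$.

### B.2 Proof of Theorem 2

Fix $\pi$, $U$ and $f,g\in\mathcal F$. Write $\mathcal T=\mathcal T_U^\pi$ and $v=U(s,a)+\gamma f(s',\pi)\in[0,H]$. The variable $Z=(g-v)^2-(\mathcal Tf-v)^2$ satisfies

$$\mathbb EZ=\|g-\mathcal Tf\|_{2,\mu}^2,\qquad|Z|\le H^2,\qquad\mathbb EZ^2\le4H^2\,\mathbb EZ.$$

By Bernstein's inequality and a union bound, with probability at least $1-\delta$ we have $|\mathbb E_{\mathcal D}Z-\mathbb EZ|\le\frac12\mathbb EZ+\beta$ for all choices.

Taking $f=Q_U^\pi$ shows that $Q_U^\pi\in\mathcal F_U^\pi$. For any $f\in\mathcal F_U^\pi$, taking $g=f$ and using $\mathcal Tf\in\mathcal F$ gives $\mathbb E_{\mathcal D}Z\le\beta$. Therefore

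$$\|f-\mathcal T_U^\pi f\|_{2,\mu}^2\le4\beta.\tag{10}$$

The telescoping identity $f(s_0,\pi)-J_U(\pi)=H\,\mathbb E_\pi[f-\mathcal T_U^\pi f]$ and Cauchy–Schwarz now show that $J_R(\pi)-\underline R(\pi)$ and $\overline C_i(\pi)-J_{C_i}(\pi)$ both lie in $[0,\,2H\sqrt\beta\,\|w^\pi\|_{2,\mu}]$.

The weights are nonnegative and $p^\star$ has at most $I+1$ components, so

$$\Big(\sum_\pi p^\star_\pi\|w^\pi\|_{2,\mu}\Big)^2\le(I+1)\sum_\pi\|p^\star_\pi w^\pi\|_{2,\mu}^2\le(I+1)\Big\|\sum_\pi p^\star_\pi w^\pi\Big\|_{2,\mu}^2\le(I+1)C_\star^2.$$

The left side is also at most $C_{\rm all}^2$. By the condition on $n$, the pessimistic values of $p^\star$ are within $\epsilon$ of its true values. Thus $p^\star$ is feasible for the program in Algorithm 1 and has objective at least $J_R(p^\star)-\epsilon$. Since all estimates are pessimistic, the maximizer is an $\epsilon$-solution. ∎

## C RESULTS FOR A SHORT LIST OF MIXTURES

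### C.1 Proof of Theorem 3

Here $\lesssim$ hides constants depending only on $\gamma$. Split $\mathcal D$ into two halves and put $\Lambda_1=\log(IN/\delta)$. On the first half, choose any $f_U^\pi\in\mathcal F_U^\pi$, using confidence level $\delta/3$. By (10), its squared Bellman error is $\lesssim\Lambda_1/n$.

**Testing the weights.** Fix $\pi\in\Pi$ and $w\in\mathcal W_\Pi$, and let $t=\|w\|_\infty\Lambda_1/n$. Define

$$\Phi(\psi)=\mathbb E_\mu\big[w(s,a)(\psi(s,a)-\gamma\psi(s',\pi))\big]-(1-\gamma)\psi(s_0,\pi),$$

$$S(g)=\mathbb E_\mu\big[w(s,a)\big(g^2(s,a)+(g^2)(s',\pi)\big)\big].$$

Let $\hat\Phi,\hat S$ be their empirical versions on the first half. Let $g$ range over $(\mathcal F-\mathcal F)\cup\{1\}$, and let $\psi\in\{g,g^2\}$.

The summands of $\hat\Phi(\psi)$ and $\hat S(g)$ are $\lesssim\|w\|_\infty$ in absolute value. Their second moments are $\lesssim\|w\|_\infty S(g)$. By Bernstein's inequality, with probability at least $1-\delta/3$, simultaneously for all choices,

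$$|\hat\Phi(\psi)-\Phi(\psi)|+|\hat S(g)-S(g)|\lesssim\sqrt{S(g)t}+t.$$

In particular, $S(g)+t$ and $\hat S(g)+t$ agree up to constants.

Accept $w$ for $\pi$ if $|\hat\Phi(\psi)|\le c_\gamma\big((\hat S(g)t)^{1/2}+t\big)$ for all $g,\psi$, where $c_\gamma$ is sufficiently large. The true weight $w^\pi$ is accepted, since its $\Phi$ vanishes. Every accepted weight satisfies

$$|\Phi(g)|+|\Phi(g^2)|\lesssim\sqrt{S(g)t}+t.\tag{11}$$

Taking $g=1$ gives $\mathbb E_\mu w\lesssim1+t$.

**Bounding the bias.** Let $w$ be accepted for $\pi$, and take $g=f_U^\pi-Q_U^\pi$. Write $A^2=\mathbb E_\mu[wg^2]$ and $B^2=\mathbb E_\mu[w\cdot(g^2)(s',\pi)]$, so that $S(g)=A^2+B^2$. The definition of $\Phi$ gives

$$\gamma B^2\le A^2+|\Phi(g^2)|.$$

Let $r=f_U^\pi-\mathcal T_U^\pi f_U^\pi$. Then $g=r+\gamma\,\mathbb E[g(s',\pi)\mid s,a]$, and $\mathbb E_\mu[wr^2]\lesssim t$ by (10). The triangle and Jensen inequalities give

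$$A\le\sqrt{\mathbb E_\mu[wr^2]}+\gamma B\le O(\sqrt t)+\sqrt\gamma\,A+\sqrt{|\Phi(g^2)|}.$$

Thus $S(g)\lesssim t+|\Phi(g^2)|\lesssim t+\sqrt{S(g)t}$, which implies $S(g)\lesssim t$. By (11),

$$|\Phi(g)|\lesssim\|w\|_\infty\Lambda_1/n.\tag{12}$$

This step does not require $\pi$ to be well covered.

**Evaluating the mixtures.** For each $p\in\mathcal L$, look for accepted weights $w_\pi$, one per component, such that $\sum_\pi p_\pi w_\pi\le C_\infty$ pointwise. Discard $p$ if there are none. The true weights ensure that $p^\star$ is kept. For each remaining $p$, use the second half $\mathcal D_2$ to compute

$$\hat J_U(p)=\sum_\pi p_\pi\Big(f_U^\pi(s_0,\pi)+H\,\mathbb E_{\mathcal D_2}\big[w_\pi(s,a)\big(U(s,a)+\gamma f_U^\pi(s',\pi)-f_U^\pi(s,a)\big)\big]\Big).$$

Given the first half, the bias of the term in large parentheses is $-H\Phi(f_U^\pi-Q_U^\pi)$. Since $p_\pi\|w_\pi\|_\infty\le C_\infty$, (12) bounds the total bias by a constant times $T=(I+1)C_\infty\Lambda_1/n$.

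For the stated sample size we have $T\le1$, so $\mathbb E_\mu\sum_\pi p_\pi w_\pi\lesssim1+T\lesssim1$. The combined summand in $\hat J_U(p)$ therefore has range and second moment $\lesssim C_\infty$. Put $\Lambda_2=\log(I|\mathcal L|/\delta)$. By Bernstein's inequality, with probability at least $1-\delta/3$, all remaining $p$ and all $U$ satisfy

$$|\hat J_U(p)-J_U(p)|\lesssim\sqrt{\frac{C_\infty\Lambda_2}n}+\frac{C_\infty\Lambda_2}n+T.$$

With a sufficiently large constant in the sample size, this error is at most $\epsilon/2$. Among the remaining mixtures with $\hat J_{C_i}(p)\le\tau_i+\epsilon/2$ for all $i$, return one maximizing $\hat J_R$. Since $p^\star$ is among them, the output is an $\epsilon$-solution. ∎

### C.2 Proof of Theorem 4

**Parameters.** Use the CMDPs of Section 4.1 with

$$m=I,\qquad\iota=-1,\qquad\theta=0,\qquad\kappa^2=12\epsilon/h,\qquad q=6/C_\infty.$$

Since $h\ge1/4$, we have $\kappa\le1/2$. Take $|X|=|Y|$ to be the largest power of two not exceeding $N^{1/3}$. This is at least $(2000m)^4$.

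**Policies and constraints.** Let $\pi_b$ play $(b,+)$ at $s_0$, play $+1$ at all $(b,x)$, and act uniformly elsewhere. Let $\Pi$ consist of these policies, $\pi_{\rm safe}$ and $\mu$. By (4), $J_R(\pi_b)=\frac h4(3-\kappa_b^2)$.

Let $C_j$ be $R$ plus the indicator of the states $(b,y)$ in the $j$th branch of either side. Its threshold is $3h/4+\gamma/m$. As in Appendix B.1, the unique optimum is the uniform mixture of the genuine $\pi_b$. Let $\mathcal L$ contain the uniform mixtures of the two sides. The optimal MIW depends only on $e$ and is at most $6/q=C_\infty$.

**Classes.** The weight of $\pi_b$ depends only on $b$ and $\kappa_b\zeta_b$. Thus $|\mathcal W_\Pi|\le2m|Y|+2\le N$ suffices.

Across the family, (7) ranges over a set $\mathcal G$ of at most $(m+1)(2m|Y|+1)$ functions. Each is independent of the action. It depends on $y$ in at most one branch $b$, through one character $\zeta$. Its backup (8) depends on the instance only through $\kappa_b\langle\zeta_b,\zeta\rangle\in\{0,\kappa\}$. The construction in Appendix B.1 therefore gives a class satisfying Assumption 1 with

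$$|\mathcal F|\le2|\mathcal G|^2\le72m^4|Y|^2\le N.$$

**Lower bound.** Use $u\le1$ in (4). Starting with a genuine $(b,+)$ earns at most $3h/4$. Every other first action earns at most $3h/4-h\kappa^2/4=3h/4-3\epsilon$. An $\epsilon$-solution must therefore start on the genuine side with probability at least $2/3$.

No policy does this for both sides. Under null data, one of these two events has probability at most $1/2$. By Lemma 1(a), the learner's average success probability in the corresponding world is at most $1/2+1/20$ whenever

$$n\le\frac{m\log|Y|}{2(1-\gamma)q\kappa^2}=\frac{IC_\infty h\log|Y|}{144(1-\gamma)\epsilon}.$$

The right side is at least $c\,IC_\infty\log N/\epsilon$. ∎
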